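# Exact learning rates for regularized regression based on the maximum correntropy criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case learning rate of regularized regression with the correntropy induced loss in a reproducing kernel Hilbert space. For bounded outputs, covering exponent $q$ and approximation exponent $\beta$, Li and Dai obtained rates approaching $m^{-\beta/(1+q)}$. We show that for $q<2$ the exact rate is $m^{-\min\{\beta,\,2\beta/(2\beta+q)\}}$. The smallest scale parameter attaining it has order $\lambda^{-\max\{\beta/4,\,(1-\beta)/2\}}$, where $\lambda$ is the regularization parameter. We also find the exact rate and the smallest scale when the noise has only a bounded conditional $p$-th moment, for every $p>1$. After projection onto the range of the regression function, the estimator is minimax optimal for all $\beta$, $p$ and $q<2$. No embedding condition or symmetry of the noise is assumed.

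*2020 Mathematics Subject Classification.* 68Q32, 62G08, 62G35.

*Key words and phrases.* Maximum correntropy, regularization error, covering number, heavy-tailed noise, lower bounds.

## 1. Introduction

In regression one tries to recover the conditional mean of a response from finitely many noisy observations. Let $\mathcal X$ be a compact metric space. Let $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ be drawn independently from a distribution $\rho$ on $\mathcal X\times\mathbb R$, and write
$$y=f_\rho(x)+\varepsilon,\qquad \mathbb E(\varepsilon\mid x)=0 .$$
An estimator $f$ of the regression function $f_\rho$ is judged by $\|f-f_\rho\|_\rho^2$, where $\|\cdot\|_\rho$ is the $L^2$ norm for the marginal distribution $\rho_X$.

Least squares lets a single observation have unlimited influence. The maximum correntropy criterion for regression (MCCR) [15, 4] uses a bounded, nonconvex loss instead.

**Definition 1.** The correntropy induced loss with scale $\sigma>0$ is $\ell_\sigma(u)=\sigma^2(1-e^{-u^2/\sigma^2})$.

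Let $K$ be a Mercer kernel on $\mathcal X$ with reproducing kernel Hilbert space $\mathcal H_K$, and put $C_K=\sup_x\sqrt{K(x,x)}$. Then $\|f\|_\infty\le C_K\|f\|_K$.

**Definition 2.** For $\lambda>0$, the regularized MCCR estimator is any measurable choice of
$$f_{\mathbf z,\lambda}\in\arg\min_{f\in\mathcal H_K}\Big\{\frac1m\sum_{i=1}^m\ell_\sigma(f(x_i)-y_i)+\lambda\|f\|_K^2\Big\}.\tag{1.1}$$

**Definition 3.** The regularization error is $D(\lambda)=\min_{f\in\mathcal H_K}\{\|f-f_\rho\|_\rho^2+\lambda\|f\|_K^2\}$. Its minimizer is denoted by $f_\lambda$.

Let $\mathcal N(B_1,\eta)$ be the covering number of the unit ball $B_1$ of $\mathcal H_K$ in the uniform norm. The usual capacity and approximation conditions, with $q>0$ and $0<\beta\le1$, are
$$\log\mathcal N(B_1,\eta)\le C_q\eta^{-q}\quad\text{for all }\eta>0,\tag{1.2}$$
$$D(\lambda)\le C_\beta\lambda^\beta\quad\text{for all }\lambda>0.\tag{1.3}$$
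Our starting point is the main theorem of Li and Dai [11].

**Theorem A.** *Assume (1.2), (1.3) with $\beta<1$, and $|y|\le M$. For every $\alpha>0$, a suitable $\lambda$ and a sufficiently large $\sigma=\sigma(m)$ give $\|f_{\mathbf z,\lambda}-f_\rho\|_\rho^2=O(m^{\alpha-\beta/(1+q)})$ at every fixed confidence level.*

Faster rates for kernel methods with this loss have been obtained by comparing them with least squares through the integral operator $L_K$ [8, 25, 9]. The following result of Yu, Ho, Shi and Zhou [25] is stated there for the two-stage sampling version of (1.1).

**Theorem B.** *Assume that $|y|\le M$, that $f_\rho$ lies in the range of $L_K^{\beta/2}$ with $\beta\le1$, and that $\operatorname{tr}(L_K(L_K+\lambda)^{-1})=O(\lambda^{-s})$. If $\lambda=m^{-1/(1+s)}$ and $\sigma\ge m^{(4+\beta)/(4+4s)}$, then $(\mathbb E\|f_{\mathbf z,\lambda}-f_\rho\|_\rho)^2=O(m^{-\beta/(1+s)})$.*

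Condition (1.2) gives this trace bound with $s=\min\{q/2,1\}$. For least squares with light-tailed noise, the known rate is $m^{-\beta/(\beta+s)}$ if $\beta+s>1$, and $m^{-\beta}$ up to logarithms otherwise [20, 14, 6]. Embedding conditions on $\mathcal H_K$ improve the second case [20, 6, 26]. When $f_\rho\in\mathcal H_K$, three noise moments suffice [17].

For (1.1) itself, Lv and Fan [16] obtained nearly optimal rates with varying Gaussian kernels. Feng and Wu [5] proved consistency and exponential-type bounds under weak moment conditions. Recent work on robust regression also treats convex losses under an embedding condition [10], and star-shaped classes with finite variance and known design distribution [12].

These results do not say what the true rate of (1.1) is, or how small $\sigma$ may be. The second question matters because a large $\sigma$ forfeits robustness. We answer both, and we replace boundedness of $y$ by
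$$\|f_\rho\|_\infty\le M,\qquad \big(\mathbb E(|\varepsilon|^p\mid x)\big)^{1/p}\le 2M\ \text{ a.s.},\qquad 1<p\le\infty.\tag{1.4}$$
For $p=\infty$ the second condition means $|\varepsilon|\le2M$, so (1.4) holds when $|y|\le M$. Throughout the paper,
$$s=\min\{q/2,1\},\qquad a=\max\{2-p,0\},\qquad b=2\min\{p-1,2\}.$$
We put $\Lambda_m=1$ if $q<2$ and $\Lambda_m=\log(2m)$ otherwise. The pointwise projection onto $[-M,M]$ (see [3]) is denoted by $\pi_M$.

**Theorem 1.** *Assume (1.2) and (1.4). Let $0<\lambda\le1$, $\sigma\ge32M$, $0<\delta<1$ and $t=\log(4/\delta)$. Put*
$$\Delta=D(\lambda)+\frac{\sigma^a}{m\lambda^s}+\sigma^{-b},\qquad \Delta_\delta=\min\Big\{\frac\Delta\delta,\ \Delta+\frac{\Xi t}{m}\Big\},$$
*where $\Xi=\sigma^2$ if $p<\infty$ and $\Xi=1+D(\lambda)/\lambda$ if $p=\infty$. Then, with confidence $1-\delta$,*
$$\|f_{\mathbf z,\lambda}-f_\rho\|_\rho^2+\lambda\|f_{\mathbf z,\lambda}\|_K^2\le C\Delta_\delta\Big(1+\frac{\Lambda_m+t}{m\lambda}+\frac{\Delta_\delta}{\lambda\sigma^2}\Big).\tag{1.5}$$
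*Moreover,*
$$\mathbb E\|\pi_Mf_{\mathbf z,\lambda}-f_\rho\|_\rho^2\le C\Delta.\tag{1.6}$$
*The constant $C$ depends only on $M,C_K,q,C_q$.*

To state the resulting rates, define
$$\theta=\max\Big\{\frac\beta b,\frac{1-\beta}2\Big\},\qquad \lambda_*=m^{-1/\max\{1,\ \beta+s+a\theta\}},\qquad \sigma_*=\lambda_*^{-\theta},\qquad \lambda_0=m^{-1/(\beta+s+a\beta/b)}.$$

**Theorem 2.** *Assume (1.2)–(1.4). The following hold with $C$ independent of $m$, $\sigma$ and $\delta$.*

*(i) Take $\lambda=\lambda_*$ and $\sigma=32M\sigma_*$. If $p\ge2$, any larger $\sigma$ is also allowed. With confidence $1-\delta$,*
$$\|f_{\mathbf z,\lambda}-f_\rho\|_\rho^2\le C\lambda_*^\beta\cdot\begin{cases}\log^2(4/\delta),&p=\infty,\\ \delta^{-2},&p<\infty.\end{cases}$$

*(ii) With $\lambda=\lambda_0$ and $\sigma=32M\lambda_0^{-\beta/b}$, we have $\mathbb E\|\pi_Mf_{\mathbf z,\lambda}-f_\rho\|_\rho^2\le C\lambda_0^\beta$.*

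Both rates are sharp, and so is the scale $\sigma_*$. Let $\mathcal P$ be the set of distributions satisfying (1.3) and (1.4) with $M=C_\beta=1$. If $p\ge3$, we require in addition that $|y|\le1$.

**Theorem 3.** *For every $0<q<2$ there is a Mercer kernel satisfying (1.2) for which the following hold for all $0<\beta\le1$ and $1<p\le\infty$. The constant $c>0$ is independent of $m,\lambda,\sigma$.*

*(i) For all $m\ge1$, $0<\lambda\le1$ and $\sigma\ge1$ there is $\rho\in\mathcal P$ such that, with probability at least $c$,*
$$\|f_{\mathbf z,\lambda}-f_\rho\|_\rho^2\ge c\min\Big\{1,\ \lambda^\beta+\frac{\min\{\sigma,m^{1/p}\}^a}{m\lambda^s}+\sigma^{-b}+\frac{\lambda^{\beta-1}}m+\frac{\lambda^{2\beta-1}}{\sigma^2}\Big\}.\tag{1.7}$$

*(ii) The right side of (1.7) is always at least $c\lambda_*^\beta$. If deterministic sequences $\lambda_m\in(0,1]$, $\sigma_m\ge1$ give an error $O(\lambda_*^\beta)$ in probability, uniformly over $\mathcal P$, then $\lambda_m\asymp\lambda_*$ and $\sigma_m\gtrsim\sigma_*$.*

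*(iii) Every estimator $\hat f$ satisfies $\sup_{\rho\in\mathcal P}\mathbb E\|\hat f-f_\rho\|_\rho^2\ge c\lambda_0^\beta$.*

**Remark 1.** For $|y|\le M$ and $q<2$, the exponents of $1/m$ compare as follows.

| Theorem A | Theorem B | Theorem 2(i), exact | Theorem 2(ii), minimax |
|---|---|---|---|
| below $\frac{\beta}{1+q}$ | $\frac{2\beta}{2+q}$ | $\min\{\beta,\frac{2\beta}{2\beta+q}\}$ | $\frac{2\beta}{2\beta+q}$ |

Our exponent exceeds that of Theorem A in all cases, and that of Theorem B whenever $\beta<1$. For $\beta=1$ the required scale drops from $m^{5/(4+4s)}$ to $m^{1/(4+4s)}$, which is optimal. The third exponent is the one familiar from least squares. What is new there is that it is exact for MCCR, that finite variance suffices, and that the least admissible scale is identified. The formula for this scale changes at $\beta=1-1/\min\{p,3\}$, which is $2/3$ for bounded outputs.

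**Remark 2.** In the setting of Theorem 3, the unprojected estimator attains the minimax order exactly when two conditions hold: $\beta+s+a\beta/b\ge1$, and either $p\ge2$ or $\beta\ge1-1/p$. The projected estimator always attains it. Letting $q\uparrow2$ in Theorem 3 shows that the exponents in Theorem 2 are also sharp for $q\ge2$.

The main tool is Proposition 1. It bounds a heavy-tailed empirical process by the correntropy loss itself, with no restriction on $\|f\|_\infty$. Its proof uses the PAC-Bayesian perturbation method of Audibert and Catoni [1], in the offset form of [13]. The additional idea is to perturb by a Gibbs measure built from the nonconvex loss. Choosing the scale by balancing bias against a truncated variance follows [4, 21].

Section 2 proves Theorems 1 and 2. Section 3 proves Theorem 3, and Section 4 lists open questions.

## 2. Estimates for the error bounds

Dividing $y$, $f$ and $\sigma$ by $M$, we may assume $M=1$. Write $\ell=\ell_\sigma$ and $[u]=\min\{|u|,\sigma\}$, and let $P_m$ denote the average over the sample. Elementary calculus gives
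$$\tfrac12[u]^2\le\ell(u)\le[u]^2,\qquad|\ell'|\le\sigma,\quad|\ell''|\le2,\quad|\ell'''|\le4/\sigma,\quad|\ell''''|\le12/\sigma^2.\tag{2.1}$$
We also have
$$\ell(h+u)+\ell(h-u)\le2\ell(h)+2\ell(u).\tag{2.2}$$
Indeed, $\ell(u)=\sigma^2\mathbb E(1-\cos\omega u)$ for $\omega\sim N(0,2/\sigma^2)$, and $1-\cos A\cos B\le(1-\cos A)+(1-\cos B)$. This reflects the Hilbertian structure of the correntropy induced metric [15].

The noise interacts with a residual $u$ through
$$\zeta(e,u)=\ell(u-e)-\ell(e)-\ell(u).$$

**Lemma 1.** *For $k=0,1,2,3$ we have $|\partial_u^k\zeta(e,u)|\le12[e]\sigma^{1-k}$. If (1.4) holds and $\sigma\ge32$, then $\mathbb E([\varepsilon]^2\mid x)\le4\sigma^a$ and*
$$|\mathbb E(\zeta(\varepsilon,u)\mid x)|\le\tfrac12\ell(u)+512\sigma^{-b}\qquad(u\in\mathbb R).\tag{2.3}$$

*Proof.* By (2.1), the first three derivatives in $u$ are bounded by $2[e]$, $4[e]/\sigma$ and $12[e]/\sigma^2$. The function $\zeta$ is symmetric, vanishes at $u=0$ and is bounded by $2\sigma^2$. Hence $|\zeta|\le2[e][u]$, which settles $k=0$. The second moment bound follows from $[\varepsilon]^2\le\sigma^a|\varepsilon|^{\min\{p,2\}}$.

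Since $\mathbb E(\varepsilon\mid x)=0$ and $1+b/2=\min\{p,3\}$,
$$|\mathbb E(\partial_u\zeta(\varepsilon,0)\mid x)|=2\big|\mathbb E\big(\varepsilon(1-e^{-\varepsilon^2/\sigma^2})\mid x\big)\big|\le2\sigma^{-b/2}\,\mathbb E(|\varepsilon|^{1+b/2}\mid x)\le16\sigma^{-b/2}.$$
Use Taylor's formula for $|u|\le\sigma$, and $|\zeta|\le2\sigma|\varepsilon|$ for $|u|>\sigma$. As $\mathbb E(|\varepsilon|\mid x)\le2$, in both cases
$$|\mathbb E(\zeta(\varepsilon,u)\mid x)|\le16\sigma^{-b/2}[u]+4[u]^2/\sigma\le\tfrac14[u]^2+512\sigma^{-b}.\qquad\square$$

### 2.1. Error decomposition

Put $r=f_\lambda-f_\rho$ and $g_{\mathbf z}=f_{\mathbf z,\lambda}-f_\lambda$, and define
$$Q(g)=P_m\ell(g)+\lambda\|g\|_K^2,\qquad D_{\mathbf x}=P_m\ell(r)+\lambda\|f_\lambda\|_K^2.$$
For $z=(x,y)$ let $\phi_0(z,u)=-\frac1{12}\zeta(y-f_\rho(x),r(x)+u)$. The sample error is
$$S_0(g)=\frac1m\sum_{i=1}^m\big\{\xi_i(g)-\mathbb E(\xi_i(g)\mid x_i)\big\},\qquad\xi_i(g)=\phi_0(z_i,g(x_i))-\phi_0(z_i,0).$$

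**Lemma 2.** *Under the assumptions of Theorem 1,* $Q(g_{\mathbf z})\le8D_{\mathbf x}+4096\sigma^{-b}+48S_0(g_{\mathbf z})$.

*Proof.* Let $u=f_{\mathbf z,\lambda}-f_\rho=r+g_{\mathbf z}$. Comparing the objective in (1.1) at $f_{\mathbf z,\lambda}$ and at $f_\lambda$ gives
$$P_m\ell(u)+\lambda\|f_{\mathbf z,\lambda}\|_K^2\le D_{\mathbf x}-P_m\{\zeta(\varepsilon,u)-\zeta(\varepsilon,r)\}.$$
Center the last term and apply (2.3) at $u(x_i)$ and at $r(x_i)$. This yields
$$\tfrac12P_m\ell(u)+\lambda\|f_{\mathbf z,\lambda}\|_K^2\le\tfrac32D_{\mathbf x}+1024\sigma^{-b}+12S_0(g_{\mathbf z}).$$
By (2.2), $Q(g_{\mathbf z})\le2P_m\ell(u)+2\lambda\|f_{\mathbf z,\lambda}\|_K^2+2D_{\mathbf x}$, and the claim follows. $\square$

### 2.2. Bounding the sample error by Gibbs smoothing

The capacity condition enters through a standard determinant estimate.

**Lemma 3.** *Assume (1.2). Let $\nu$ be a probability measure on $\mathcal X$ and $V\subset\mathcal H_K$ a finite-dimensional subspace. Define the self-adjoint operator $A$ on $V$ by $\langle Ah,h\rangle_K=\int h^2d\nu$. Then $\log\det(I+A/\lambda)\le C\lambda^{-s}$, where $C$ depends only on $q,C_q,C_K$.*

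*Proof.* For $q\ge2$ use $\operatorname{tr}A\le C_K^2$. For $q<2$ let $d_1\ge d_2\ge\cdots$ be the positive eigenvalues of $A$. In the span of the first $j$ eigenvectors, $B_1$ contains the $L^2(\nu)$-ball of radius $\sqrt{d_j}$. Project a cover of $B_1$ orthogonally in $L^2(\nu)$ onto this span and compare volumes. This gives $2^j\le\mathcal N(B_1,\sqrt{d_j}/2)$, so $d_j\le C'j^{-2/q}$. Therefore
$$\sum_j\log(1+d_j/\lambda)\le\int_0^\infty\log(1+C'u^{-2/q}/\lambda)\,du=C\lambda^{-q/2}.\qquad\square$$

The next proposition allows observations that are not identically distributed, so that it also applies conditionally on $\mathbf x=(x_i)$.

**Proposition 1.** *Assume (1.2), and let $\sigma,\lambda>0$. Let $z_i=(x_i,y_i)$ be independent, and let $\nu$ be the average of the laws of the $x_i$. Suppose that $\phi(z,u)$ is measurable, is $C^3$ in $u$, and satisfies*
$$|\partial_u^k\phi(z,u)|\le L(z)\sigma^{1-k}\quad(k=0,1,2,3),\qquad L\le\sigma,\qquad\mathbb E(L(z_i)^2\mid x_i)\le v.$$
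*Put $\xi_i(g)=\phi(z_i,g(x_i))-\phi(z_i,0)$ and*
$$S(g)=\frac1m\sum_i\{\xi_i(g)-\mathbb E\xi_i(g)\},\qquad Q_\nu(g)=\int\ell(g)\,d\nu+\lambda\|g\|_K^2.$$
*Then, for $0<\gamma\le1$,*
$$\mathbb E\sup_{g\in\mathcal H_K}\{S(g)-\gamma Q_\nu(g)-\gamma Q(g)\}\le\frac{Cv}{\gamma^3m\lambda^s},$$
*where $C$ depends only on $q,C_q,C_K$.*

*Proof.* We may assume $v\le\sigma^2$. The expression in braces is continuous in $g$ and vanishes at $0$, and $\mathcal H_K$ is separable. By monotone convergence it suffices to bound the supremum over a finite-dimensional subspace $V$.

*Step 1: the smoothing measure.* Put $T=32\sigma^2/\gamma$, $\Theta=4T/\gamma$ and $U(h)=\int\ell(h)\,d\nu$. Let $\mu$ and $\mu^\circ$ be the probability measures on $V$ with densities proportional to $e^{-mQ_\nu(h)/\Theta}$ and $e^{-m\lambda\|h\|_K^2/\Theta}$. Write $\bar U=\int U\,d\mu$. Since $\mathrm{KL}(\mu\,\|\,\mu^\circ)\ge0$ and $U(h)\le\langle Ah,h\rangle_K$,
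$$\frac m\Theta\bar U\le-\log\int e^{-mU/\Theta}d\mu^\circ\le\tfrac12\log\det(I+A/\lambda).$$
Lemma 3 therefore gives
$$\bar U\le\frac{C\sigma^2}{\gamma^2m\lambda^s}.\tag{2.4}$$
For $g\in V$ let $\mu_g$ be the translate of $\mu$ by $g$. The measure $\mu$ is symmetric, so (2.2) and the parallelogram law give
$$\int U\,d\mu_g\le U(g)+\bar U,\qquad\mathrm{KL}(\mu_g\|\mu)=\frac m\Theta\int\{Q_\nu(h+g)-Q_\nu(h)\}\,d\mu(h)\le\frac m\Theta Q_\nu(g).\tag{2.5}$$

*Step 2: the smoothed process.* The bounds for $k=0,1$ imply
$$|\xi_i(h)|\le2L(z_i)[h(x_i)],\qquad\xi_i(h)^2\le8L(z_i)^2\ell(h(x_i)).\tag{2.6}$$
In particular $|\xi_i(h)|\le T$. For a random variable with $|X|\le1$ we have $\log\mathbb Ee^{X-\mathbb EX}\le\mathbb EX^2$. Hence
$$F(h)=\frac mTS(h)-\frac{8vm}{T^2}U(h)$$
satisfies $\mathbb Ee^{F(h)}\le1$ for each $h$. By Fubini's theorem and Jensen's inequality, $Y=\log\int e^Fd\mu$ has $\mathbb EY\le0$.

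The entropy inequality $\int F\,d\mu_g\le\mathrm{KL}(\mu_g\|\mu)+Y$ holds for all $g\in V$ simultaneously. Put $\bar S(g)=\int S\,d\mu_g$. Using (2.5), $8v/T\le\gamma/4$ and $T/\Theta=\gamma/4$, we obtain
$$\bar S(g)\le\frac\gamma2Q_\nu(g)+\frac{8v}T\bar U+\frac TmY.\tag{2.7}$$

*Step 3: removing the smoothing.* Let $w(x)=\sigma^{-2}\int[h(x)]^2d\mu(h)$. Then $0\le w\le1$ and $\int w\,d\nu\le2\bar U/\sigma^2$. Define
$$R(z,u)=\int\tfrac12\{\phi(z,u+h(x))+\phi(z,u-h(x))-2\phi(z,u)\}\,d\mu(h).$$
The bounds for $k=0,2$ give $|R|\le2L\sigma w$, and those for $k=1,3$ give $|\partial_uR|\le2Lw$. Since $w^2\le w$,
$$|R(z,u)-R(z,0)|\le4Lw[u]\le\frac\gamma4\ell(u)+\frac{32}\gamma L^2w.$$
By the symmetry of $\mu$, the difference $S(g)-\bar S(g)+\bar S(0)$ is the centered sample average of $R(z_i,0)-R(z_i,g(x_i))$. Thus
$$S(g)\le\bar S(g)-\bar S(0)+\frac\gamma4\{Q(g)+Q_\nu(g)\}+\frac{32}\gamma\{P_m(L^2w)+\mathbb EP_m(L^2w)\}.$$
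Insert (2.7), take the supremum over $g$, and then take expectations. We have $\mathbb E\bar S(0)=0$, $\mathbb EY\le0$ and $\mathbb EP_m(L^2w)\le2v\bar U/\sigma^2$. The expected supremum is therefore at most
$$\Big(\frac8T+\frac{128}{\gamma\sigma^2}\Big)v\bar U,$$
and (2.4) completes the proof. $\square$

**Proposition 2.** *Under the assumptions of Theorem 1, $\mathbb EQ(g_{\mathbf z})\le C\Delta$. Moreover, $Q(g_{\mathbf z})\le C\Delta_\delta$ with confidence $1-3\delta/4$.*

*Proof.* Condition on $\mathbf x$, so that $Q_\nu=Q$. By Lemma 1, Proposition 1 applies to $\phi_0$ with $L=[\varepsilon]$ and $v=4\sigma^a$. With $\gamma_0=1/600$ and $\gamma=\gamma_0/2$, it gives
$$W:=\sup_g\{S_0(g)-\gamma_0Q(g)\},\qquad\mathbb E(W\mid\mathbf x)\le\frac{C\sigma^a}{m\lambda^s}.\tag{2.8}$$
Since $\mathbb ED_{\mathbf x}\le D(\lambda)$, Lemma 2 yields $\mathbb EQ(g_{\mathbf z})\le C\Delta$. Markov's inequality settles the case $\Delta_\delta=\Delta/\delta$.

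For the other case we use the functional Hoeffding inequality [24, Theorem 3.26]. Let $Z$ be a supremum over $g$ of averages of $m$ independent terms. Suppose the $i$-th term ranges in an interval of length $l_i(g)$, with $\sup_gm^{-1}\sum_il_i(g)^2\le l^2$. Then $\mathbb P(Z\ge\mathbb EZ+u)\le e^{-mu^2/(4l^2)}$.

We apply this, given $\mathbf x$, to $Z(R)=\sup\{S_0(g):Q(g)\le R\}$. For both definitions of $\Xi$ we have $L^2\le4\Xi$, so (2.6) allows $l^2=128\,\Xi R$. Also $Z(R)\le\gamma_0R+W$. Put
$$R_0=\frac{C'(\sigma^a\lambda^{-s}+\Xi t)}m,\qquad R_j=2^jR_0.$$
For $C'$ large enough, (2.8) gives $\mathbb E(Z(R_j)\mid\mathbf x)\le2\gamma_0R_j$, and then $\mathbb P(Z(R_j)>3\gamma_0R_j)\le e^{-2^jt}$. Summing over $j\ge0$, with confidence $1-2e^{-t}$,
$$S_0(g)\le6\gamma_0Q(g)+3\gamma_0R_0\qquad\text{for all }g\in\mathcal H_K.$$

Next, $0\le\ell(r(x))\le\min\{\sigma^2,\,2+2C_K^2D(\lambda)/\lambda\}\le C\Xi$. Bernstein's inequality gives $D_{\mathbf x}\le2D(\lambda)+C\Xi t/m$ with confidence $1-e^{-t}$. Since $48\cdot6\gamma_0<1/2$ and $3e^{-t}=3\delta/4$, Lemma 2 finishes the proof. $\square$

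### 2.3. Passing to the population norm

The next lemma follows Rudelson's symmetrization argument [19]. For $q<2$, condition (1.2) removes the usual logarithm.

**Lemma 4.** *Assume (1.2). With confidence $1-e^{-t}$, every $g\in\mathcal H_K$ satisfies*
$$\|g\|_\rho^2\le2P_mg^2+C\,\frac{\Lambda_m+t}m\|g\|_K^2.$$

*Proof.* For $\lambda'>0$ let $G=\{g:\|g\|_\rho^2+\lambda'\|g\|_K^2\le1\}$ and $Z=\sup_G|P_mg^2-\|g\|_\rho^2|$. For independent random signs $\epsilon_i$ we claim that
$$\mathbb E_\epsilon\sup_G\Big|\sum_i\epsilon_ig(x_i)^2\Big|\le C\sqrt{m\Lambda_m(1+Z)/\lambda'}.\tag{2.9}$$

Suppose $q<2$. The process has sub-Gaussian increments for the metric $2\sqrt{m(1+Z)}\,\|g-g'\|_\infty$, and $0\in G\subset B_1/\sqrt{\lambda'}$. Dudley's entropy bound [2, Chapter 13] gives (2.9), because $\int_0^{2C_K}\eta^{-q/2}d\eta<\infty$.

Suppose $q\ge2$. Use the Hilbert norm whose unit ball is $G$. Evaluation at $x_i$ is represented by a vector $k_i$ of norm at most $C_K/\sqrt{\lambda'}$. The supremum in (2.9) equals $\|\sum_i\epsilon_iA_i\|$, where the operators $A_i=k_i\otimes k_i$ act on a space of dimension at most $m$. By [22, Theorem 4.1.1], its mean is at most $(2\log(2m)\|\sum_iA_i^2\|)^{1/2}$. Since $\|\sum_iA_i^2\|\le C_K^2m(1+Z)/\lambda'$, (2.9) follows again.

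Symmetrization now gives $\mathbb EZ\le C\sqrt{\Lambda_m(1+\mathbb EZ)/(m\lambda')}$. On $G$, both $\|g^2\|_\infty$ and $\mathbb Eg^4$ are at most $C_K^2/\lambda'$. Bousquet's inequality [2, Theorem 12.5] gives, with confidence $1-e^{-t}$,
$$Z\le2\mathbb EZ+C\sqrt{\frac t{m\lambda'}}+\frac{Ct}{m\lambda'}.$$
For $\lambda'=C'(\Lambda_m+t)/m$ with $C'$ large, this is at most $1/2$. The lemma follows by homogeneity. $\square$

**Proof of Theorem 1.** Write $g=g_{\mathbf z}$ and $Q=Q(g)$. Since $\|g\|_\infty^2\le C_K^2Q/\lambda$,
$$P_mg^2\le\Big(1+\frac{\|g\|_\infty^2}{\sigma^2}\Big)P_m[g]^2\le2Q\Big(1+\frac{C_K^2Q}{\lambda\sigma^2}\Big).$$
The left side of (1.5) is at most $2\|g\|_\rho^2+2Q+2D(\lambda)$. Lemma 4 and Proposition 2 now give (1.5).

For (1.6), note that $|\pi_1f_{\mathbf z,\lambda}-f_\rho|\le2\min\{|g|,1\}+|r|$. Hence
$$\|\pi_1f_{\mathbf z,\lambda}-f_\rho\|_\rho^2\le16\int\ell_1(g)\,d\rho_X+2D(\lambda).$$
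Apply Proposition 1 without conditioning, with scale $1$, $\phi(z,u)=-\ell_1(u)/4$, $L=v=1$ and $\gamma=1/8$. It provides a random variable $W'$ with $\mathbb EW'\le C/(m\lambda^s)$ such that
$$\int\ell_1(g)\,d\rho_X\le3P_m\ell_1(g)+2\lambda\|g\|_K^2+8W'\le3Q+8W'.$$
The last step uses $\ell_1\le\ell_\sigma$. Taking expectations and using Proposition 2 proves (1.6). $\square$

**Proof of Theorem 2.** In (i), the definitions give
$$m^{-1}\le\lambda_*^{\beta+s+a\theta},\qquad m\lambda_*\ge1,\qquad b\theta\ge\beta,\qquad2\theta\ge1-\beta.$$
Hence $\Delta\le C\lambda_*^\beta$ and $\Delta\le C\lambda_*\sigma^2$. If $p\ge2$ then $a=0$, and both bounds persist for larger $\sigma$. We also have $\Lambda_m\le Cm\lambda_*$, since $\beta+s>1$ when $q\ge2$.

In general $\Delta_\delta\le C\lambda_*^\beta/\delta$ and $t\le4/\delta$. For $p=\infty$ we have $\Xi/m\le C\lambda_*^\beta$, so $\Delta_\delta\le Ct\lambda_*^\beta$. Substituting in (1.5) proves (i).

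In (ii), each term of $\Delta$ is at most $C\lambda_0^\beta$, and (1.6) applies. $\square$

**Remark 3.** Minimality of $f_{\mathbf z,\lambda}$ was used only in the first inequality in the proof of Lemma 2. If $k$ sample pairs are replaced arbitrarily, that inequality still holds for the clean sample, with an extra term $2k\sigma^2/m$. Theorem 1 then holds with $\Delta+k\sigma^2/m$ in place of $\Delta$. This quantifies the benefit of the smallest admissible scale.

## 3. Sharpness of the error rates

Fix $0<q<2$ and put $\tau=1/q-1/2>0$. Let $(e_j)$ be the standard basis of $\ell^2(\mathbb N)$. In $\mathbb R^2\oplus\ell^2(\mathbb N)$ consider the compact set
$$\mathcal X=[0,2]^2\cup\{ue_j:\ j\ge1,\ 0\le u\le j^{-\tau}\},$$
with the kernel $K(x,x')=\langle x,x'\rangle$. The space $\mathcal H_K$ consists of the functions $f=\langle w,\cdot\rangle$, and $\|f\|_K=\|w\|$.

**Lemma 5.** *This kernel satisfies (1.2).*

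*Proof.* One ball suffices for $\eta\ge3$, so let $\eta<3$ and $\|w\|\le1$. Round the two planar coordinates of $w$ toward zero to multiples of $\eta/4$. Round each $j^{-\tau}\langle w,e_j\rangle$ toward zero to $\eta n_j$ with $n_j\in\mathbb Z$. The resulting function lies in $B_1$, within uniform distance $\eta$ of the original.

There are at most $(1+8/\eta)^2$ planar choices. With $J=\eta^{-q}$, the integers satisfy $\sum_jn_j^2(j/J)^{2\tau}\le J$. Put $\vartheta(u)=\sum_{n\in\mathbb Z}e^{-n^2u^{2\tau}}$. The number of such integer sequences is at most
$$e^J\prod_{j\ge1}\vartheta(j/J)\le\exp\Big\{J+J\int_0^\infty\log\vartheta(u)\,du\Big\},$$
and the integral is finite. $\square$

We use three simple facts. First, if $f_\rho=f$ almost everywhere for some $f\in\mathcal H_K$, then for all $\lambda'>0$
$$D(\lambda')\le\min\{\|f\|_\rho^2,\lambda'\|f\|_K^2\}\le(\lambda')^\beta\|f\|_\rho^{2-2\beta}\|f\|_K^{2\beta}.\tag{3.1}$$
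Second, $\psi(u)=\ell'(u)/2=ue^{-u^2/\sigma^2}$ is $1$-Lipschitz. Third, the Paley–Zygmund inequality gives $\mathbb P(X\ge\frac12\mathbb EX)\ge(\mathbb EX)^2/(4\mathbb EX^2)$ for $X\ge0$.

**Proof of Theorem 3(i).** It suffices to obtain each term of (1.7), truncated at $1$, from some $\rho\in\mathcal P$. Any mass not specified below is placed at $(x,y)=(0,0)$.

*The first term.* Put mass $\lambda^\beta$ at $x'=(\lambda^{(1-\beta)/2},0)$, with $y=1$. By (3.1), $\rho\in\mathcal P$. If $n'$ inputs equal $x'$, the first-order condition for $u=f_{\mathbf z,\lambda}(x')$ is
$$\lambda^\beta u=(n'/m)\,\psi(1-u).$$
With probability at least $1/2$ we have $n'/m\le2\lambda^\beta$. Then $|u|\le2|1-u|$, so $|1-u|\ge1/3$ and the error is at least $\lambda^\beta/9$.

*The second term.* Let $N=\min\{m,\lfloor\lambda^{-s}\rfloor\}$ and $n=m/N\ge1$. Let $x$ be uniform on the points $N^{-\tau}e_j$, $j\le N$. If $p\ge2$, put $H=\kappa=1$. Otherwise put $H=\min\{\sigma,m^{1/p}\}$ and $\kappa=H^{-p}$. Independently of $x$, let $y=\pm H$ with probability $\kappa/2$ each, and $y=0$ otherwise. Then $f_\rho=0$, $\rho\in\mathcal P$ and $m\kappa\ge1$.

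Let $n_j$ be the number of inputs at the $j$-th point, $Y_j$ the sum of the corresponding values $\psi(y_i)$, and $u_j$ the value of $f_{\mathbf z,\lambda}$ there. The first-order condition equates the sum of the corresponding $\psi(y_i-u_j)$ to $m\lambda N^{2\tau}u_j$. Since $m\lambda N^{2\tau}\le n$, we get $|Y_j|\le(n_j+n)|u_j|$. So the error is at least $U/N$, where
$$U=\sum_j\frac{Y_j^2}{(n_j+n)^2}.$$

Let $I=\{i:y_i\ne0\}$, and let $j(i)$ be the index of the point $x_i$. With probability at least $1/8$ we have $|I|\ge m\kappa/2$. Given such an $I$, the average of $n_{j(i)}$ over $i\in I$ has mean at most $2n$. It is therefore at most $4n$ with probability at least $1/2$. On these events Jensen's inequality gives
$$\mathbb E(U\mid I,\mathbf x)=\psi(H)^2\sum_{i\in I}(n_{j(i)}+n)^{-2}\ge\frac{H^2m\kappa}{50e^2n^2}.$$
Given $I$ and $\mathbf x$, the $Y_j$ are Rademacher sums, so $\mathbb E(U^2\mid I,\mathbf x)\le3\,\mathbb E(U\mid I,\mathbf x)^2$. Thus $U$ is at least half its conditional mean with conditional probability at least $1/12$. The error is then at least $cH^2\kappa N/m=cH^aN/m$, as required.

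*The third term.* Let $x=(1,0)$ almost surely and $y=H(\chi-\kappa)$, where $\chi$ is a Bernoulli variable with mean $\kappa$. Take $(H,\kappa)=(1,1/4)$ if $p\ge3$ or $\sigma<32$, and $(H,\kappa)=(\sigma,\sigma^{-p})$ otherwise. Then $f_\rho=0$ and $\rho\in\mathcal P$. Since $H\le\sigma$ and $\kappa\le1/4$,
$$\mathbb E\psi(y)=H\kappa(1-\kappa)\big(e^{-H^2(1-\kappa)^2/\sigma^2}-e^{-H^2\kappa^2/\sigma^2}\big)\le-\frac{3\kappa H^3}{8e\sigma^2}.$$

A binomial variable with $m$ trials and success probability above $1/m$ is at least its mean with probability greater than $1/4$ [7]. Apply this to $\sum_i(1-\chi_i)$; the case $m=1$ is immediate. It follows that $P_m\psi(y)\le\mathbb E\psi(y)$ with probability at least $1/4$.

The value $u=f_{\mathbf z,\lambda}(x)$ solves $\lambda u=P_m\psi(y-u)$, so $2|u|\ge|P_m\psi(y)|$. Hence $u^2\ge c\sigma^{-b}$. For $\sigma<32$ this is a constant lower bound, which proves all of (1.7). From now on let $\sigma\ge32$.

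*The last two terms.* We construct a rare input on which the estimator accepts a large error in order to lower its penalty. Related leverage examples for least squares appear in [18]. Here the boundedness of the loss makes the example work even when the rare input is observed many times. Put
$$\alpha=\tfrac12\max\{\lambda^\beta,m^{-1}\},\qquad\alpha'=10^{-5}\max\{m^{-1},\alpha\sigma^{-2}\},\qquad h=\sqrt{\lambda/\alpha}\le\sqrt2.$$
Place mass $\alpha$ at $x'=(h,h)$ and mass $\alpha'$ at $x''=(1,0)$. At $x''$ let $y=0$. At $x'$ let $y=1$ if $\lambda^\beta\ge1/m$, and let $y$ be a uniform random sign otherwise. In the first case (3.1) applies with $w=(0,1/h)$, and in the second $f_\rho=0$. So $\rho\in\mathcal P$.

Let $n'$ and $n''$ count the inputs at $x'$ and $x''$. With probability at least $1/12$, we have $n'\ge m\alpha/2$ and all labels at $x'$ agree. In the first case this is the Paley–Zygmund inequality. In the second case $\mathbb P(n'=1)\ge1/4$, and by symmetry we may take the label to be $1$.

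The event $n''\sigma^2/m>\alpha/800$ has probability at most $\min\{m\alpha',800\alpha'\sigma^2/\alpha\}\le0.008$, and we exclude it.

A minimizer has no component in $\ell^2(\mathbb N)$. Let $w_1,w_2$ be the planar coordinates and put $u_k=hw_k$. The objective in (1.1), divided by $\alpha$, equals
$$G(u)=A\,\ell(1-u_1-u_2)+u_1^2+u_2^2,\qquad A=\frac{n'}{m\alpha}\ge\frac12,$$
plus a term with values in $[0,1/800]$. Hence every minimizer satisfies $G(u)\le\inf G+1/800$.

Replacing $u_1,u_2$ by their average lowers $G$ by $(u_1-u_2)^2/2$, so $|u_1-u_2|\le1/20$. If $|u_1+u_2|\le1/10$, then
$$G(u)-G(\tfrac14,\tfrac14)\ge A(0.8-0.25)-\tfrac18\ge0.15,$$
which is impossible. Therefore $|u_1|\ge1/40$, and the point $x''$ contributes an error of at least
$$\alpha'w_1^2\ge\frac{\alpha\alpha'}{1600\lambda}\ge c\Big(\frac{\lambda^{\beta-1}}m+\frac{\lambda^{2\beta-1}}{\sigma^2}\Big).\qquad\square$$

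**Proof of Theorem 3(ii).** For $p<2$ we have $\sigma_*\le m^{1/p}$. Indeed, $p\theta\le1$ if $\theta=(1-\beta)/2$, while $p\theta=(a+b)\theta=a\theta+\beta$ if $\theta=\beta/b$.

Write $\lambda=u\lambda_*$ and $\sigma=w\sigma_*$, and suppose that the sum in (1.7) is at most $A\lambda_*^\beta$. Then:

1. $u^\beta\le A$.
2. If $\beta+s+a\theta\ge1$, then $\min\{w,1\}^au^{-s}\le A$. Otherwise $\beta<1$ and $u^{\beta-1}\le A$.
3. If $\theta=\beta/b$, then $w^{-b}\le A$. Otherwise $u^{2\beta-1}w^{-2}\le A$.

Item 1 bounds $u$ from above. If $\theta=\beta/b$ or $\beta\le1/2$, items 1 and 3 bound $w$ from below, and then item 2 bounds $u$ from below. In the remaining case $b>2\beta/(1-\beta)>2$, so $a=0$. Then item 2 bounds $u$ from below, and item 3 bounds $w$ from below. These bounds do not depend on $m$. Together with part (i), they prove the statement about sequences.

If $A<1$, the same steps give both $u<1$ and $u>1$. So the sum in (1.7) is always at least $\lambda_*^\beta$. $\square$

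**Proof of Theorem 3(iii).** This is a standard hypercube argument. Put $p'=2+2a/b$, which equals $2$ for $p\ge2$ and $p/(p-1)$ for $p<2$. Let
$$N=\lceil(2m)^{q/(q+\beta p')}\rceil,\qquad\eta=N^{-\beta/q},$$
so that $m\eta^{p'}/N\le1/2$. Let $x$ be uniform on the points $N^{-\tau}e_j$, $j\le N$. For $\omega\in\{0,1\}^N$, define $y$ at the $j$-th point as follows.

- If $p\ge2$, let $y\in\{-1,1\}$ have mean $\eta\omega_j$.
- If $p<2$, let $y=\eta^{1-p'}$ with probability $\omega_j\eta^{p'}$, and $y=0$ otherwise.

In both cases $f_\rho=\eta\omega_j$ at that point, and the conditional $L^p$ norm of $y$ is at most $1$. The function $f_\rho$ has an extension in $\mathcal H_K$ with squared norm at most $\eta^2N^{2/q}$. So (3.1) shows that these distributions lie in $\mathcal P$.

If $\omega$ and $\omega'$ differ in one coordinate, the laws of the samples are within total variation distance $1/2$. For $p<2$ this follows by coupling. For $p\ge2$ it follows from Pinsker's inequality and the bound $m\eta^2/N$ on the Kullback–Leibler divergence.

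By Assouad's lemma [23, Theorem 2.12], every estimator of $\omega$ has worst-case expected Hamming error at least $N/4$. Round the values of $\hat f$ to $\{0,\eta\}$. Each wrong coordinate costs at least $\eta^2/(4N)$ in squared error. The worst-case risk is therefore at least $\eta^2/16\ge c\lambda_0^\beta$. $\square$

## 4. Conclusion and open questions

Under the covering and approximation conditions of [11] with $q<2$, the best worst-case rate of regularized MCCR is $\lambda_*^\beta$. The least scale attaining it has order $\sigma_*$. Two effects determine this scale. Skewed noise produces the bias $\sigma^{-b}$, and the bounded loss allows large errors on rare inputs, at the cost $\lambda^{2\beta-1}\sigma^{-2}$. Projection removes the second effect, together with the restriction $\lambda\gtrsim1/m$, and gives the minimax rate.

Several questions remain.

- The lower bounds concern one kernel for each $q$ and deterministic parameters. Particular kernels and designs may allow faster rates.
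- The bounds (1.5) and (1.7) determine the optimal tuning, but we do not claim that they agree when $\lambda$ is far too small.
- For $p<\infty$, the rates in Theorem 2 hold at fixed confidence or in expectation. Logarithmic dependence on $\delta$ costs the term $\sigma^2\log(4/\delta)/m$ in Theorem 1, and the exact dependence on $\delta$ is open.
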